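\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\kb}{\bar k}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{HARDEEN: Escaping from Constrained Saddles\\ with Fewer Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
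We give faster algorithms for finding an approximate local minimum of a smooth function $f\colon\R^d\to\R$ under $k$ linear inequality constraints. For accuracy $\delta$ and gradient noise of variance $\sigma^2$, Avdiukhin and Yaroslavtsev proved a bound of $\tO(d\delta^{-1}+d^3\sigma^2\delta^{-7/3})$ gradient calls. Under the same assumptions, and for the same notion of solution, we show that $\tO(d\delta^{-1}+d\sigma^2\delta^{-7/3})$ calls suffice for every $k$. With exact gradients we need only $\tO(\min\{k\delta^{-7/6},\,d+k^{2/3}d^{1/3}\delta^{-1}\})$ calls. We also separate the exponential part of the running time from the dimension. For $k\le\log_2 d$ and exact gradients, the time drops from $\tO(d^32^k\delta^{-1})$ to $\tO(d\delta^{-7/6})$, which is the cost of accelerated methods without constraints. The stochastic bound rests on an estimator that recovers a Hessian in operator norm from a nearly linear number of noisy gradients, assuming only bounded variance.
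\end{abstract}

\section{Introduction}

Since the work of Ge et al.~\cite{GHJY}, saddle points in unconstrained optimization have become well understood. With exact gradients, avoiding them costs only logarithmic factors more than the standard rates for making the gradient small~\cite{AABHM,CDHS,JNJ}. Inequality constraints make the problem harder. At a corner of the feasible set, the existence of a descent direction encodes matrix copositivity, which is NP-hard to test~\cite{MK}. Avdiukhin and Yaroslavtsev~\cite{AY} showed that gradient methods still run in polynomial time when there are logarithmically many constraints. Their algorithm, HOUDINI, rebuilds the entire Hessian at each step and diagonalizes it on each face of the feasible set. In this paper we show that most of the resulting dependence on the dimension can be removed.

We minimize $f\colon\R^d\to\R$ over $S=\{x\mid Ax\le b\}$, where $A\in\R^{k\times d}$ and $k\ge1$. We are given $x_0\in S$, and $\Delta=f(x_0)-\inf_S f$ is finite. Let $\ball(x,r)$ denote the closed Euclidean ball with center $x$ and radius $r$. Our assumptions and our notion of solution are those of~\cite{AY}.

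\begin{assumption}[Smoothness]\label{ass:smooth}
On $\R^d$, the gradient of $f$ is $L$-Lipschitz and the Hessian of $f$ is $\rho$-Lipschitz in operator norm.
\end{assumption}

\begin{definition}[Approximate SOSP~\cite{AY}]\label{def:sosp}
Let $\delta>0$ and $r=(\delta/\rho)^{1/3}$. We call $x\in S$ a $\delta$-second-order stationary point ($\delta$-SOSP) if $f(y)\ge f(x)-\delta$ for every $y\in S\cap\ball(x,r)$.
\end{definition}

The usual gradient tolerance $\eps$ of unconstrained optimization corresponds to $\delta=\eps^{3/2}/\sqrt\rho$.

\subsection{Our Contribution}

The algorithms access $f$ only through the following oracle.

\begin{assumption}[Stochastic gradients]\label{ass:sgd}
A call at $x\in\R^d$ uses fresh randomness and returns a vector $g(x)$ with $\E g(x)=\nabla f(x)$ and $\E\|g(x)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

The noise may be heavy-tailed, and its law may depend arbitrarily on $x$. The following is a simplified form of our main result, Theorem~\ref{thm:main}.

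\begin{theorem}\label{thm:intro}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:sgd} hold, let $L,\rho,\Delta$ be constants, and let $\delta\le1$. A $\delta$-SOSP can be found with high probability within each of the bounds (a), (b) and (c) of Table~\ref{tab:results}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Noise & Gradient calls & Time\\
\midrule
\cite{AY} & $\sigma=0$ & $d\delta^{-1}$ & $d^32^k\delta^{-1}$\\
(a) & $\sigma=0$ & $k\delta^{-7/6}$ & $dk^2\delta^{-7/6}+2^k\poly(k)\delta^{-1}$\\
(b) & $\sigma=0$ & $d+k^{2/3}d^{1/3}\delta^{-1}$ & $(d^3+2^k\poly(k))\delta^{-1}$\\
\midrule
\cite{AY} & any $\sigma$ & $d\delta^{-1}+d^3\sigma^2\delta^{-7/3}$ & $d^32^k\delta^{-1}+d^3\sigma^2\delta^{-7/3}$\\
(c) & any $\sigma$ & $d\delta^{-1}+d\sigma^2\delta^{-7/3}$ & $(d^3+2^k\poly(k))\delta^{-1}+d^2\sigma^2\delta^{-7/3}$\\
\bottomrule
\end{tabular}
\caption{Cost of finding a $\delta$-SOSP, up to logarithmic factors.}
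\label{tab:results}
\end{table}

Bound (c) saves a factor of $d^2$ in the noise term, for any number of constraints.\footnote{We compare with the theorem stated in Section~3 of~\cite{AY} and proved in its appendix. The introduction of~\cite{AY} states the noise term with $d^2$ in place of $d^3$. Bound (c) improves that number of calls by a factor of $d$.} In (a), the number of calls is polylogarithmic in $d$ whenever $k$ is. Bound (b) keeps the rate $\delta^{-1}$ and lowers its coefficient from $d$ to $k^{2/3}d^{1/3}$. In both of these oracle bounds, $k$ can be replaced by the rank of $A$.

The improvements concern the number of gradient calls and the role of the dimension in the running time. We do not reduce the base of the term $2^k$, and we prove no lower bounds.

\subsection{Related Work}

\paragraph{Unconstrained optimization}
Accelerated methods find second-order stationary points with $\tO(\eps^{-7/4})$ gradients or Hessian-vector products~\cite{AABHM,CDHS,JNJ}. This is $\tO(\delta^{-7/6})$ in our notation, so (a) extends that rate to inequality constraints at the price of a factor $k$. Doikov, Chayti and Jaggi~\cite{DCJ} reuse one Hessian for many steps. Adil, Bullins, Sidford and Zhang~\cite{ABSZ} use an old Hessian as a preconditioner and find a first-order stationary point with $\tO(d+d^{1/3}\eps^{-3/2})$ gradients; see also~\cite{CLLZ}. Bound (b) combines their idea with our escape procedure. For stochastic gradients with light tails but no smoothness of the noise, perturbed SGD needs $\tO(d\eps^{-4})$ calls~\cite{JNGKJ}. Our bound (c) reads $\tO(d\eps^{-7/2})$ and holds under constraints.

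\paragraph{Constrained optimization}
The closest work is~\cite{AY}, and we know of no better published bounds for Definition~\ref{def:sosp} in the gradient oracle model. The methods of~\cite{MOJ,NLR,NR} use Hessians and a solver for constrained quadratic subproblems. Minimizing a quadratic over a ball and a few halfspaces by enumerating faces is due to Hsia and Sheu~\cite{HS} and to Bienstock and Michalka~\cite{BM}. We use the variant from~\cite{AY}, but only after reducing the dimension. For the ball alone, Krylov methods~\cite{GLRT} and nearly linear-time algorithms~\cite{HK} are known. Convex reformulations by an eigenvalue shift also cover some additional constraints, under structural conditions~\cite{HKK}. We impose no condition on $A$.

\paragraph{Relationship with other definitions of SOSP}
Polynomial time for arbitrary $k$ is possible if curvature is tested only along the active face~\cite{LRYHH}, or after rescaling by the distance to the boundary~\cite{DS,SZHLY}. Such guarantees do not imply Definition~\ref{def:sosp}. For example, both tests accept the origin for $f(x)=-\|x\|^2$ on the nonnegative orthant, although it is a global maximum.

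\subsection{Technical overview}

\paragraph{Quadratic case (Section~\ref{sec:quad})}
Write a step as $z+w$, with $z$ in the row space of $A$ and $w\in\ker A$. The linear constraints involve only $z$. Strong negative curvature inside $\ker A$ gives an escape direction immediately. Otherwise, a small regularization makes the problem convex in $w$, and the best $w$ solves a shifted linear system. Its right-hand side is affine in $z$, and its shift is the unknown multiplier of the ball constraint. We build one subspace of dimension $\tO(k)$ that nearly contains the solutions for all $z$ and all shifts. Faces are then enumerated inside this subspace, with no further access to $f$.

\paragraph{General case (Section~\ref{sec:main})}
With exact gradients, finite differences supply the Hessian-vector products needed above. With noisy gradients we estimate the whole Hessian from gradients at random nearby points. Plain averaging needs about $d^2$ samples if the noise is concentrated in a few directions, because the corresponding rows are estimated poorly. By symmetry, however, an entry in a noisy row can be read from a quieter row. We learn a nested family of noisy subspaces from the data, one for each truncation level, and estimate each block of the Hessian from its quieter side.

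\paragraph{Notation}
Matrix norms are operator norms, $\ball$ is the unit ball centered at $0$, and $\kb=\max\{1,\rank A\}\le\min\{k,d\}$. The letter $C$ denotes absolute constants that may change between occurrences. The notation $\tO$ hides polylogarithmic factors in the problem parameters, including $1+\|\nabla f(x_0)\|$ and the inverse failure probability. Time counts real arithmetic operations, comparisons, square roots, and uniform or Gaussian draws. Each oracle call is charged $O(d)$ time.

\section{Quadratic Case}\label{sec:quad}

In this section we consider
\[
q(h)=g^\top h+\tfrac12h^\top Hh,\qquad P=\{h\mid Ah\le c\},
\]
where $H$ is symmetric, $\|H\|\le\kappa$, $\kappa\ge1$ and $c\ge0$. Thus $0\in P$. The algorithm knows $g,A,c,\kappa$. It also knows a symmetric \emph{reference matrix} $G$ and a number $p\ge1$ with $\|G-H\|\le p$. The choice $G=0$, $p=\kappa$ is always valid. Further access to $H$ is through \emph{$\theta$-products}: given $v$, we obtain a vector within distance $\theta\|v\|$ of $Hv$.

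\begin{theorem}[Quadratic escape]\label{thm:quad}
Let $\zeta\in(0,\frac12)$. For a suitable $\theta=1/\poly(d,\kappa,p,1/\zeta)$, Algorithm~\ref{alg:escape} uses $\tO(\kb\sqrt p)$ $\theta$-products and has the following properties.
\begin{enumerate}
\item It returns either $\bot$ or a point $h\in P\cap\ball$ with $q(h)\le-\frac15$.
\item If $\min_{P\cap\ball}q<-\frac45$, it returns $\bot$ with probability at most $\zeta$.
\end{enumerate}
Apart from the products, it takes time $\tO(d^3+d^2\kb\sqrt p+2^k\poly(k))$. If $G=0$, it takes time $\tO(dk^2\sqrt p+2^k\poly(k))$.
\end{theorem}

Let $\K=\ker A$, and let $\Pi$ be the orthogonal projector onto $\K$. We write $H_\K$ and $G_\K$ for $\Pi H\Pi$ and $\Pi G\Pi$, viewed as operators on $\K$. Every unit vector in $\K$ lies in $P\cap\ball$. If $\K=\{0\}$, all computations in $\K$ are skipped.

\begin{algorithm}[t]
\caption{\textsc{HardeenEscape}: escaping for a quadratic function}
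\label{alg:escape}
\lIf{$\|\Pi g\|>\kappa$}{\Return $-\Pi g/\|\Pi g\|$}
\If{the search of Lemma~\ref{lem:curv} finds a vector $w$}{\Return $h\in\{w,-w\}$ with $g^\top h\le0$\;}
Compute the vectors $u_{ijt}$ of~\eqref{eq:u} by Lemma~\ref{lem:solve}\;
Let the columns of $V\in\R^{d\times m}$ be an orthonormal basis of $\mathcal V=\K^\perp+\operatorname{span}\{u_{ijt}\}$\;
Using $m$ products, compute a symmetric $\tilde H$ with $\|\tilde H-V^\top HV\|\le\frac1{10}$\;
Apply Lemma~\ref{lem:small} to $\tilde q(y)=g^\top Vy+\frac12y^\top\tilde Hy$ and the constraints $AVy\le c$, obtaining $y$\;
\leIf{$\tilde q(y)\le-\frac14$}{\Return $Vy$}{\Return $\bot$}
\end{algorithm}

\paragraph{Case 1: there is an escape direction in $\K$.}
A large gradient in $\K$ can be followed directly. Negative curvature is found by a preconditioned version of the Chebyshev search of Allen-Zhu and Li~\cite{AL}.

\begin{lemma}\label{lem:curv}
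Using $\tO(\sqrt p)$ $\theta$-products, one can either find a unit vector $w\in\K$ with $w^\top Hw\le-\frac25$ or report that none was found. If $\lambda_{\min}(H_\K)<-\frac35$, the second outcome has probability at most $\zeta$.
\end{lemma}

\paragraph{Case 2: $\|\Pi g\|\le\kappa$ and $H_\K\succeq-\frac35I$.}
Put $M=H_\K+\frac7{10}I$, so that $M\succeq\frac1{10}I$. Let $a_1,\dots,a_{\rank A}$ be an orthonormal basis of $\K^\perp$. Define
\[
v_0=\Pi g,\qquad v_i=\Pi Ha_i\quad(1\le i\le\rank A).
\]
All these vectors have norm at most $\kappa$. Set
\[
\eta=\frac1{60\kappa},\qquad T=\Big\lceil\log_2\frac{40\kappa}{\eta}\Big\rceil,\qquad
\nu_j=\frac{2^j}{10},\qquad R_j=\nu_j(M+\nu_jI)^{-1}.
\]
The algorithm computes vectors $u_{ijt}\in\K$ such that
\begin{equation}\label{eq:u}
\|u_{ijt}-R_j^tv_i\|\le\frac{\eta}{20T(\kb+1)}
\qquad(0\le i\le\rank A,\ \ 0\le j\le T,\ \ 1\le t\le T).
\end{equation}
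Their span is an approximate rational Krylov space in the sense of Ruhe~\cite{Ruhe}. Together with $\K^\perp$, they span a space $\mathcal V$ of dimension $m=O(\kb\log^2(2\kappa))$. The next lemma shows that this one space serves every face of $P$.

\begin{lemma}\label{lem:subspace}
In Case 2, if~\eqref{eq:u} holds, then
\[
\min_{P\cap\ball\cap\mathcal V}q\le\min_{P\cap\ball}q+\tfrac25 .
\]
\end{lemma}

\begin{proof}
Let $h^\star=z+w^\star$ minimize $q$ on $P\cap\ball$, with $z=\sum_iz_ia_i$ and $w^\star\in\K$. For $w\in\K$,
\[
q(z+w)=q(z)+v^\top w+\tfrac12w^\top H_\K w,\qquad v=\Pi(g+Hz)=v_0+\sum_iz_iv_i .
\]
Here $\|v\|\le2\kappa$ and $|z_i|\le1$. Let $w^\circ$ minimize the strictly convex function $v^\top w+\frac12w^\top Mw$ over $\{w\in\K\mid\|w\|\le\|w^\star\|\}$. Comparing it with $w^\star$ gives
\begin{equation}\label{eq:reg}
q(z+w^\circ)\le q(z+w^\circ)+\tfrac7{20}\|w^\circ\|^2\le q(h^\star)+\tfrac7{20}.
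\end{equation}

We claim that $w^\circ$ is within distance $\eta$ of $\mathcal W=\operatorname{span}\{u_{ijt}\}$. This is clear if $w^\star=0$. Otherwise the KKT conditions give $w^\circ=-(M+\mu I)^{-1}v$ for some $\mu\ge0$. If $\mu>\nu_T$, then $\|w^\circ\|\le2\kappa/\nu_T\le\eta$. If $\mu\le\nu_T$, take the least $j$ with $\nu_j\ge\mu$. Then
\[
(\nu_j-\mu)\,\|(M+\nu_jI)^{-1}\|\le\tfrac12 .
\]
For $j=0$ this follows from $M\succeq\nu_0I$, and for $j\ge1$ it follows from $\mu>\nu_j/2$. Hence the Neumann series
\[
(M+\mu I)^{-1}=\sum_{t\ge1}(\nu_j-\mu)^{t-1}(M+\nu_jI)^{-t}
=\sum_{t\ge1}\frac{(1-\mu/\nu_j)^{t-1}}{\nu_j}\,R_j^t
\]
converges. Since $\|(M+\nu_jI)^{-1}\|\le5$, its terms with $t>T$ contribute at most $10\cdot2^{-T}\|v\|\le\eta/2$ to $w^\circ$. The scalar coefficients in the last sum lie in $[0,10]$. By~\eqref{eq:u}, replacing $R_j^tv_i$ by $u_{ijt}$ in the first $T$ terms costs at most another $\eta/2$. This proves the claim.

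Let $w$ be the orthogonal projection of $w^\circ$ onto $\mathcal W$. Then $\|w\|\le\|w^\star\|$ and $A(z+w)=Ah^\star$, so $z+w\in P\cap\ball\cap\mathcal V$. The function $q(z+\cdot)$ is $3\kappa$-Lipschitz on $\K\cap\ball$. Therefore $q(z+w)\le q(z+w^\circ)+\frac1{20}$, and~\eqref{eq:reg} finishes the proof.
\end{proof}

It remains to compute the subspace and to optimize inside it. The next two lemmas and Lemma~\ref{lem:curv} are proved in Appendix~\ref{app:quad}.

\begin{lemma}\label{lem:solve}
In Case 2, vectors satisfying~\eqref{eq:u} can be computed with $\tO(\kb\sqrt p)$ $\theta$-products.
\end{lemma}

\begin{lemma}\label{lem:small}
Let $\tilde q(y)=\tilde g^\top y+\frac12y^\top\tilde Hy$ be an explicit quadratic on $\R^m$, and let $\tilde P\ni0$ be defined by $k$ linear inequalities. Put $\Gamma=2+\|\tilde g\|+\|\tilde H\|$. In time $2^k\poly(k,m,\log\Gamma)$ one can find $y\in\tilde P\cap\ball$ which, with probability $1$, satisfies $\tilde q(y)\le\min_{\tilde P\cap\ball}\tilde q+\frac1{20}$.
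\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
A point returned because $\|\Pi g\|>\kappa$ has value at most $-\kappa+\kappa/2\le-\frac12$. A point returned after the curvature search has value at most $-\frac15$. To obtain $\tilde H$, take a product with each column of $V$, multiply by $V^\top$, and symmetrize. The error is at most $\theta\sqrt m\le\frac1{10}$. Thus $|\tilde q(y)-q(Vy)|\le\frac1{20}$ on the unit ball, and a point returned in the last line also has value at most $-\frac15$. All returned points are feasible, which proves the first property.

Suppose that $\min_{P\cap\ball}q<-\frac45$. By Lemma~\ref{lem:curv}, except with probability $\zeta$, either the algorithm returns a point early or Case 2 holds. In Case 2, Lemmas~\ref{lem:subspace}--\ref{lem:small} give
\[
\tilde q(y)<-\tfrac45+\tfrac25+\tfrac1{20}+\tfrac1{20}<-\tfrac14,
\]
so the algorithm returns a point.

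The procedures of Lemmas~\ref{lem:curv} and~\ref{lem:solve} run for a prescribed number of steps, whether or not Case 2 holds. They use a basis of $\K$, $O(T)$ Cholesky factorizations, and $O(d^2)$ operations per product. If $G=0$, the factored matrices are multiples of the identity and no basis of $\K$ is needed. The work per product is then one application of $\Pi$, which takes $O(d\kb)$ time. Computing the $a_i$, $V$, $AV$ and $\tilde H$ takes $\tO(dk^2)$ time, and $dk^2\le d^3+k^3$. Finally, Lemma~\ref{lem:small} takes time $\tO(2^k\poly(k))$.
\end{proof}

\section{Main result}\label{sec:main}

We state the bounds in terms of three dimensionless quantities:
\[
N=1+\frac\Delta\delta,\qquad
\kappa=\max\Big\{1,\frac{L}{\rho^{2/3}\delta^{1/3}}\Big\},\qquad
s=\frac{\sigma}{\rho^{1/3}\delta^{2/3}} .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:sgd} hold, and let $\delta>0$ and $\zeta\in(0,\frac12)$. In each of the following cases there is an algorithm that, with probability at least $1-\zeta$, returns a $\delta$-SOSP within the stated bounds.
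\begin{enumerate}
\item[(a)] For $\sigma=0$: $\tO(N\kb\sqrt\kappa)$ calls and time $\tO\big(N(dk^2\sqrt\kappa+2^k\poly(k))\big)$.
\item[(b)] For $\sigma=0$: $\tO(d+N\kb^{2/3}d^{1/3})$ calls and time $\tO\big(N(d^3+2^k\poly(k))\big)$.
\item[(c)] For any $\sigma$: $\tO(Nd(1+s^2))$ calls and time $\tO\big(N(d^3+d^2s^2+2^k\poly(k))\big)$.
\end{enumerate}
The algorithms use neither function values nor knowledge of $\Delta$.
\end{theorem}

\subsection{Reduction to the quadratic case}\label{sec:reduction}

At the current point $x\in S$, rescale the problem by setting
\[
F(h)=\frac{f(x+rh)-f(x)}\delta,\qquad P=\Big\{h\ \Big|\ Ah\le\frac{b-Ax}r\Big\}.
\]
Then $\|\nabla^2F\|\le\kappa$ everywhere, $\nabla^2F$ is $1$-Lipschitz, and the oracle gives unbiased estimates of $\nabla F$ with variance at most $s^2$. The point $x$ is a $\delta$-SOSP exactly when $F\ge-1$ on $P\cap\ball$. Let $g=\nabla F(0)$, $H=\nabla^2F(0)$ and $q(h)=g^\top h+\frac12h^\top Hh$. Taylor's theorem gives
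\begin{equation}\label{eq:taylor}
|F(h)-q(h)|\le\tfrac16\|h\|^3,\qquad \|\nabla F(h)-g-Hh\|\le\tfrac12\|h\|^2 .
\end{equation}

Each iteration applies Algorithm~\ref{alg:escape} to a quadratic $\hat q$ with $|\hat q-q|\le\frac1{100}$ on $\ball$. If it returns $h$, we move to $x+rh\in S$. This decreases $f$ by at least $\delta/50$, because
\[
F(h)\le-\tfrac15+\tfrac1{100}+\tfrac16<-\tfrac1{50}.
\]
If it returns $\bot$, we stop and output $x$. Unless the failure event of Theorem~\ref{thm:quad} has occurred, we then have $F\ge-\frac45-\frac1{100}-\frac16>-1$ on $P\cap\ball$, so $x$ is a $\delta$-SOSP.

In iteration $t$, allow failure probability $\zeta/(4t^2)$ for constructing $\hat q$, and the same for Algorithm~\ref{alg:escape}. These probabilities sum to less than $\zeta$. If nothing fails, we output a $\delta$-SOSP after at most $50N$ iterations. It remains to bound the cost of the iterations.

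\subsection{Escaping with exact gradients}

When $\sigma=0$ we take $\hat q=q$. One call gives $g$. For a unit vector $v$, one more call gives $(\nabla F(\theta v)-g)/\theta$, which is a $\theta$-product by~\eqref{eq:taylor}. Other vectors are handled by scaling.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
For (a), use Theorem~\ref{thm:quad} with $G=0$ and $p=\kappa$ in every iteration.

For (b), let $p=\lceil(d/\kb)^{2/3}\rceil$. In the first iteration, and every $p$ iterations after it, recompute $G$ from $d$ products of accuracy $1/\sqrt d$ with the standard basis vectors. After symmetrization, $\|G-H\|\le1$. An iteration moves $x$ by at most $r$, so it changes $H=(r^2/\delta)\nabla^2f(x)$ by at most $\rho r^3/\delta=1$. Hence $\|G-H\|\le p$ holds in every iteration. The total number of calls is
\[
\tO\big(d+Nd/p+N\kb\sqrt p\big)=\tO\big(d+N\kb^{2/3}d^{1/3}\big).
\]
Since $\kb\sqrt p=O(d)$, the time per iteration is $\tO(d^3+2^k\poly(k))$.
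\end{proof}

\subsection{Escaping with stochastic gradients}

The main tool is the following lemma, proved in Appendix~\ref{app:main}.

\begin{lemma}[Estimating a symmetric mean]\label{lem:sym}
Let $(u,y)$ be a random pair in $\R^d\times\R^d$, with $u$ uniform on the sphere of radius $\sqrt d$. Suppose that $\E[\|y\|^2\mid u]\le\tau^2$ for a known $\tau$, and that $M=\E[yu^\top]$ is symmetric. Let $n\ge d$, $\zeta\in(0,\frac12)$ and $\ell=\log(4n/\zeta)$. From $2n$ independent copies of $(u,y)$, one can compute in time $\tO(nd^2)$ a symmetric matrix $\hat M$ such that, with probability at least $1-\zeta$,
\[
\|\hat M-M\|\le C\ell^{5/2}\,\frac{\tau}{\sqrt n}.
\]
\end{lemma}

The sample mean does not achieve this bound. If $y=\pm\tau e_1$ with an independent random sign, its error is of order $\tau\sqrt{d/n}$, even after symmetrization.

\begin{lemma}\label{lem:model}
With $\tO(d(1+s^2))$ oracle calls and in time $\tO(d^3+d^2s^2)$, one can compute a vector $\hat g$ and a symmetric matrix $\hat H$ such that, with probability at least $1-\zeta$,
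\[
\|\hat g-g\|\le\tfrac1{200},\qquad\|\hat H-H\|\le\tfrac1{100}.
\]
\end{lemma}

\begin{proof}
Fact~\ref{fact:median} gives $\hat g$ from $\tO(1+s^2)$ calls. Put $\vartheta=\frac1{200}$, and let $\bar H$ be the average of $\nabla^2F$ over $\ball(0,\vartheta)$. This matrix is symmetric, $\|\bar H\|\le\kappa$, and $\|\bar H-H\|\le\vartheta$. For $\omega$ uniform on the unit sphere, the divergence theorem gives the smoothing identity (cf.~\cite{FKM})
\begin{equation}\label{eq:smooth}
\bar H=\frac d\vartheta\,\E\big[\nabla F(\vartheta\omega)\,\omega^\top\big].
\end{equation}

We refine an estimate of $\bar H$ in rounds, with fresh samples in each round. Suppose that we hold a symmetric $G$ and a number $e$ with $\|G-\bar H\|\le e$. Initially $G=0$ and $e=\kappa$. Draw $\omega$, and let $\bar g$ be the mean of $\lceil1+s^2\rceil$ oracle estimates of $\nabla F(\vartheta\omega)$. Given $\omega$, its variance is at most $1$. Set
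\[
u=\sqrt d\,\omega,\qquad y=\frac{\sqrt d}\vartheta\,(\bar g-\hat g-\vartheta G\omega).
\]
Since $\E\omega=0$ and $\E[\omega\omega^\top]=I/d$, identity~\eqref{eq:smooth} shows that $\E[yu^\top]=\bar H-G$, which is symmetric. By~\eqref{eq:taylor},
\[
\|\nabla F(\vartheta\omega)-\hat g-\vartheta G\omega\|\le\tfrac1{200}+\tfrac12\vartheta^2+\vartheta(e+\vartheta)\le1+e .
\]
Hence $\E[\|y\|^2\mid u]\le2d(1+e)^2/\vartheta^2\le\tau^2$ for $\tau=300\sqrt d\,(1+e)$.

Apply Lemma~\ref{lem:sym} with $n=\tO(d)$ large enough that its error is at most $(1+e)/1000$. Replace $G$ by $G+\hat M$ and $e$ by $(1+e)/1000$. After $t$ rounds, $e\le\kappa\,1000^{-t}+\frac1{999}$. So $O(\log(2\kappa))$ rounds give $e\le\frac1{200}$, and we output $\hat H=G$. The failure probability is split evenly among the rounds and the computation of $\hat g$. A round uses $\tO(d(1+s^2))$ calls and time $\tO(d^3+d^2s^2)$.
\end{proof}

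\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
In each iteration, take $\hat q(h)=\hat g^\top h+\frac12h^\top\hat Hh$ from Lemma~\ref{lem:model}. Then $|\hat q-q|\le\frac1{100}$ on $\ball$, as Section~\ref{sec:reduction} requires. Run Algorithm~\ref{alg:escape} on $\hat q$ with norm bound $\kappa+1$, reference matrix $\hat H$, and $p=1$. Products with $\hat H$ take $O(d^2)$ time and need no oracle calls. The run therefore takes time $\tO(d^3+2^k\poly(k))$. Adding the cost of Lemma~\ref{lem:model} and multiplying by $50N$ gives the bounds.
\end{proof}

\section{Conclusion}

With exact gradients and at most $\log_2d$ linear inequality constraints, an approximate local minimum can be found in time nearly linear in $d$, at the accelerated unconstrained rate. With noise of bounded variance, a nearly linear number of gradients per step suffices for any number of constraints.

Two questions remain. First, our bound (a) builds a new subspace in each iteration, and it may be possible to amortize the product $k\sqrt\kappa$ over many iterations. Second, we do not know whether a $\delta$-SOSP can be found in time $(2-c)^k\poly(d,1/\delta)$ for an absolute constant $c>0$.

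\appendix

\section{Standard Facts}

\begin{fact}[Matrix Bernstein inequality~{\cite[Chapter~6]{Tropp}}]\label{fact:bern}
Let $Z_1,\dots,Z_n$ be independent copies of a random $d\times d$ matrix $Z$. Suppose that $\|Z\|\le R$, $\|\E ZZ^\top\|\le V$ and $\|\E Z^\top Z\|\le V$. With probability at least $1-\zeta$,
\[
\Big\|\frac1n\sum_iZ_i-\E Z\Big\|\le C\Big(\sqrt{\frac{V\log(2d/\zeta)}n}+\frac{R\log(2d/\zeta)}n\Big).
\]
\end{fact}

\begin{fact}[Median of means, see e.g.~\cite{AY}]\label{fact:median}
Let a random vector in $\R^d$ have total variance at most $s^2$. A coordinate-wise median of means of $O((1+s^2/\eps^2)\log(2d/\zeta))$ samples is within distance $\eps$ of its mean with probability at least $1-\zeta$.
\end{fact}

\begin{fact}[Sign determination~{\cite[Chapter~10]{BPR}}]\label{fact:sign}
Let $\phi\ne0$ and $\psi_1,\dots,\psi_l$ be real univariate polynomials of degree at most $n$. With $\poly(n,l)$ arithmetic operations and comparisons, one can list the real roots of $\phi$, represented by their Thom encodings, together with the signs of all $\psi_i$ at each root.
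\end{fact}

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. The next fact is a stability bound of the type used in~\cite{AL}.

\begin{fact}[Inexact Chebyshev recurrence]\label{fact:cheb}
Let $X$ be symmetric with spectrum in $[-1,\alpha]$, where $\alpha\ge1$. Run the recurrence $y_0=\xi$, $y_1=X\xi$, $y_{j+1}=2Xy_j-y_{j-1}$ using $\theta$-products with $X$. If $4n^2\theta\le1$, the computed vectors satisfy
\[
\|\tilde y_j-T_j(X)\xi\|\le4j^2\theta\,T_j(\alpha)\|\xi\|\qquad(j\le n).
\]
\end{fact}

\begin{proof}
Let $e_i$ be the error introduced when computing $\tilde y_{i+1}$, so that $\|e_i\|\le2\theta\|\tilde y_i\|$. Then
\[
\tilde y_j-T_j(X)\xi=\sum_{i<j}U_{j-1-i}(X)e_i .
\]
By induction, $\|\tilde y_i\|\le2T_i(\alpha)\|\xi\|$ for $i<j$. We also have $\|U_l(X)\|\le(l+1)T_l(\alpha)$, and $T_i(\alpha)T_l(\alpha)\le T_j(\alpha)$ whenever $i+l\le j$. Each of the $j$ terms therefore has norm at most $4j\theta\,T_j(\alpha)\|\xi\|$.
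\end{proof}

\begin{fact}[Inexact linear solve]\label{fact:inverse}
Let $\gamma,\eps\in(0,\frac12]$, and let $B$ be symmetric with spectrum in $[\gamma,1]$. One can compute $B^{-1}v$ to within $\eps\|v\|$ using $O(\gamma^{-1/2}\log\frac1{\gamma\eps})$ $\theta$-products with $B$, where $\theta=1/\poly(1/\gamma,1/\eps)$.
\end{fact}

\begin{proof}
Put $\chi(t)=(1+\gamma-2t)/(1-\gamma)$, which maps $[\gamma,1]$ onto $[-1,1]$. The polynomial
\[
\pi(t)=\frac1t\Big(1-\frac{T_n(\chi(t))}{T_n(\chi(0))}\Big)
\]
differs from $1/t$ on $[\gamma,1]$ by at most $2\gamma^{-1}(1+\sqrt\gamma)^{-n}$. This is at most $\eps/2$ for $n$ of the stated order. On the same interval $|\pi|\le2/\gamma$, so the coefficients of $\pi$ in the basis $T_j\circ\chi$ have absolute value at most $4/\gamma$. Compute the vectors $T_j(\chi(B))v$ by Fact~\ref{fact:cheb} with $\alpha=1$. The additional error is $O(n^3\theta/\gamma)\|v\|$, which is at most $\frac\eps2\|v\|$ for a suitable $\theta$.
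\end{proof}

\section{Missing Proofs from Section~\ref{sec:quad}}\label{app:quad}

In the first two proofs, all operators act on $\K$. Projecting a $\theta$-product with $H$ gives a $\theta$-product with $H_\K$. For $\nu\ge0$, define the known operator $G_\nu=G_\K+(2p+2+\nu)I$. Since $\|G-H\|\le p$,
\begin{equation}\label{eq:precond}
H_\K+(p+2+\nu)I\preceq G_\nu\preceq H_\K+(3p+2+\nu)I .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Attempt a Cholesky factorization of $G_\K+(p+1)I$. If this operator is not positive definite, we obtain a unit vector $w\in\K$ with $w^\top Gw\le-(p+1)$. Then $w^\top Hw\le-1$, and we return $w$.

Otherwise $G_0\succeq(p+1)I$ and $H_\K\succeq-(2p+1)I$. Factor $G_0=EE^\top$ and put
\[
B=E^{-1}\big(H_\K+\tfrac12I\big)E^{-\top}.
\]
These two bounds and~\eqref{eq:precond} give $-2I\preceq B\preceq I$. Since $\|E^{-1}\|\le1$, one $\theta$-product with $H$ gives a $\theta$-product with $B$.

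Let $\gamma=1/(50p)$. Since $T_n(1+\gamma)\ge\frac12(1+\sqrt\gamma)^n$, we can choose $n=\tO(\sqrt p)$ with $\gamma\zeta^2T_n(1+\gamma)^2\ge2d$. Draw a uniform unit vector $\xi\in\K$, and compute an approximation $\tilde y$ of $y=T_n(I-B)\xi$ by Fact~\ref{fact:cheb}. If $\tilde y\ne0$, normalize $E^{-\top}\tilde y$ to a unit vector $w$, and estimate $w^\top Hw$ to within $\frac1{20}$ with one more product. Return $w$ if the estimate is at most $-\frac9{20}$. In all other cases, report that nothing was found. A returned vector always satisfies $w^\top Hw\le-\frac25$.

Now suppose that some unit vector $e\in\K$ has $e^\top He<-\frac35$. Then $e^\top(H_\K+\frac12I)e<-\frac1{10}$, while $e^\top G_0e\le3p+2\le5p$. Hence $\lambda_{\min}(B)\le-\gamma$, and the largest eigenvalue $\alpha$ of $I-B$ is at least $1+\gamma$. With probability at least $1-\zeta$, the component of $\xi$ along a corresponding unit eigenvector has absolute value at least $\zeta/\sqrt d$. Every nonnegative eigenvalue $\beta$ of $B$ satisfies $\beta\le1$ and $|T_n(1-\beta)|\le1$. Therefore
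\[
y^\top By\le1-\frac{\gamma\zeta^2}d\,T_n(\alpha)^2\le-\frac{\gamma\zeta^2}{2d}\,T_n(\alpha)^2 .
\]
By Fact~\ref{fact:cheb}, $\|y\|\le T_n(\alpha)$ and $\|B\|\le2$, we have $|\tilde y^\top B\tilde y-y^\top By|\le24n^2\theta\,T_n(\alpha)^2$. Taking $\theta<\gamma\zeta^2/(48n^2d)$ gives $\tilde y^\top B\tilde y<0$. This means that $w^\top Hw<-\frac12$, so $w$ is returned.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Fix $\nu=\nu_j$. From $M\succeq\frac1{10}I$ and~\eqref{eq:precond}, we get $G_\nu\succeq I$ and
\[
M+\nu I\preceq G_\nu\preceq M+\nu I+(3p+2)I\preceq51p\,(M+\nu I).
\]
Factor $G_\nu=EE^\top$. The operator $B=E^{-1}(M+\nu I)E^{-\top}$ has spectrum in $[\frac1{51p},1]$, and
\[
R_j=\nu E^{-\top}B^{-1}E^{-1}.
\]
Here $\|E^{-1}\|\le1$ and $\nu=O(\kappa^2)$. By Fact~\ref{fact:inverse}, for any inverse-polynomial $\eps$ we can apply $R_j$ to a vector $v$ with error $\eps\|v\|$, using $\tO(\sqrt p)$ products of inverse-polynomial accuracy.

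The vector $v_0$ is known, and one product gives each other $v_i$ to within $\theta$. Apply $R_j$ approximately $T$ times to each of these vectors. Since $\|R_j\|\le1$ and $\|v_i\|\le\kappa$, the error after $t\le T$ applications is $O(\theta+T\eps\kappa)$, provided that $T\eps\le1$. Inverse-polynomial values of $\theta$ and $\eps$ thus give~\eqref{eq:u}. There are at most $(\kb+1)(T+1)T$ applications in total.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
We follow the face enumeration of~\cite{HS,BM}, with the random perturbation used in~\cite{AY}. Add to $\tilde g$ a uniform random vector from the ball of radius $\frac1{100}$, and call the new objective $q'$. On $\ball$, it is $\Gamma$-Lipschitz and differs from $\tilde q$ by at most $\frac1{100}$.

For each set $I$ of constraints with linearly independent normals, including the empty set, let $\mathcal A_I$ be the affine space on which they are tight. Let $y_I$ be its point of least norm, and discard $I$ if $\|y_I\|>1$. The points of $\mathcal A_I\cap\ball$ are $y_I+Oz$ with $\|z\|\le\varrho$, where $O$ has orthonormal columns and $\varrho^2=1-\|y_I\|^2$. In these coordinates, $q'$ equals $v^\top z+\frac12z^\top Bz$ plus a constant.

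Let $y^\star$ minimize $q'$ on $\tilde P\cap\ball$, and let $I$ be a maximal independent set of constraints active at $y^\star$. The other active constraints are tight on all of $\mathcal A_I$. Hence $y^\star=y_I+Oz^\star$ is a local minimizer on $\mathcal A_I\cap\ball$. If this set is a single point, then $y^\star=y_I$. Otherwise the KKT conditions give $(B+\mu I)z^\star=-v$, where $\mu=0$ or $\|z^\star\|=\varrho$.

The vector $v$ has a density, whereas $B$ does not depend on the perturbation. With probability $1$, simultaneously for all faces, $v$ lies outside the range of each of the finitely many singular matrices $B+\mu I$. It follows that
\[
z^\star=z(\mu):=-\frac{\adj(B+\mu I)v}{\det(B+\mu I)},
\]
where $\mu$ is a real root of
\[
\phi(\mu)=\mu\big(\|\adj(B+\mu I)v\|^2-\varrho^2\det(B+\mu I)^2\big).
\]
This polynomial has degree at most $2m+1$, and it is nonzero because $\varrho>0$.

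Our candidates are the points $y_I$ and the points $y_I+Oz(\mu)$ for real roots $\mu$ of $\phi$ with $\det(B+\mu I)\ne0$. We have shown that $y^\star$ is among them. Membership of a candidate in $\tilde P\cap\ball$ is determined by the signs at $\mu$ of polynomials of degree $O(m)$. The same holds for comparing one of its coordinates with a given number. Using Fact~\ref{fact:sign}, discard the infeasible candidates, and approximate each remaining one to within $\eps=1/(200\Gamma)$ by bisection on its coordinates. Let $\hat y$ be the approximation with the least value of $q'$, and let $y^\circ$ be the feasible candidate that it approximates. We may keep all approximations in $\ball$ by projecting onto $\ball$, which does not increase their errors.

Finally, project $\hat y$ onto $\tilde P$. This projection is the nearest feasible point among the projections of $\hat y$ onto the spaces $\mathcal A_I$, so a second enumeration finds it. Projection is nonexpansive and fixes both $0$ and $y^\circ$. The result $y$ therefore lies in $\tilde P\cap\ball$ and is within $\eps$ of $y^\circ$. Thus $q'(y)\le q'(y^\star)+3\Gamma\eps$, and the error in $\tilde q$ is at most $\frac3{200}+\frac2{100}<\frac1{20}$. There are at most $2^k$ sets $I$, and each takes time $\poly(k,m,\log\Gamma)$.
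\end{proof}

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:main}

Truncation is a standard tool for estimating heavy-tailed matrix means~\cite{Minsker}. In the following proof the truncation level differs from block to block, and the blocks are learned from the data.

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
By scaling, assume that $\tau=1$. Let $J=\lceil\log_2d\rceil$, so that $J+1=O(\ell)$. For $0\le a\le J$, define
\[
y^{(a)}=y\,\mathbf 1\{\|y\|^2\le n2^{-a}\},\qquad\Sigma_a=\E\big[y^{(a)}y^{(a)\top}\big].
\]
Then $\Sigma_0\succeq\Sigma_1\succeq\cdots$ and $\tr\Sigma_0\le1$. We apply Fact~\ref{fact:bern} three times for each $a$, each time with failure probability $\zeta/(3(J+1))$. The logarithm in that fact is then $O(\ell)$.

\paragraph{Step 1: learning the noisy subspaces.}
Let $\hat\Sigma_a$ be the empirical version of $\Sigma_a$ on the first $n$ samples. We claim that
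\begin{equation}\label{eq:cov}
\tr\hat\Sigma_a\le C\ell,\qquad\Sigma_a\preceq2\hat\Sigma_a+C\ell\,2^{-a}I .
\end{equation}
For the first bound, apply Fact~\ref{fact:bern} to the scalar $\|y^{(a)}\|^2$. It is at most $n$, has mean at most $1$, and has second moment at most $n$.

For the second bound, let $\lambda=C_1\ell\,2^{-a}$ and $W=(\Sigma_a+\lambda I)^{-1/2}$. The matrix $Z=Wy^{(a)}y^{(a)\top}W$ satisfies $\|Z\|\le R:=n/(C_1\ell)$ and $\E Z^2\preceq R\,\E Z\preceq RI$. If the constant $C_1$ is large enough, Fact~\ref{fact:bern} gives $\|W(\hat\Sigma_a-\Sigma_a)W\|\le\frac12$. Hence $\Sigma_a-\hat\Sigma_a\preceq\frac12(\Sigma_a+\lambda I)$, which proves~\eqref{eq:cov}.

Let $\mathcal U_a$ be the span, over all $b\le a$, of the top $\min\{2^b,d\}$ eigenvectors of $\hat\Sigma_b$. Let $Q_a$ be the orthogonal projector onto $\mathcal U_a^\perp$, and put $Q_{-1}=I$. Note that $Q_J=0$. The projectors $D_a=Q_{a-1}-Q_a$ are mutually orthogonal, sum to $I$, and satisfy $\rank D_a\le2^a$. We have
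\begin{equation}\label{eq:quiet}
\|Q_{a-1}\Sigma_bQ_{a-1}\|\le C\ell\,2^{-b}\qquad(0\le b\le a\le J).
\end{equation}
Indeed, for $b<a$ the range of $Q_{a-1}$ is orthogonal to the top $2^b$ eigenvectors of $\hat\Sigma_b$. The remaining eigenvalues are at most $2^{-b}\tr\hat\Sigma_b$, so~\eqref{eq:cov} applies. For $b=a\ge1$, use $\Sigma_a\preceq\Sigma_{a-1}$. For $b=a=0$, use $\|\Sigma_0\|\le1$.

Exact eigenvectors are not needed. It suffices to diagonalize a matrix within distance $1/d$ of $\hat\Sigma_b$, which takes $\tO(d^3)$ time~\cite{PC}. Since $1/d\le2\cdot2^{-b}$, this changes only the constant in~\eqref{eq:quiet}.

\paragraph{Step 2: estimating the quiet blocks.}
Condition on the first $n$ samples, and assume~\eqref{eq:quiet}. For a large constant $C_2$, define
\[
Z_a=Q_{a-1}\,y^{(a)}u^\top D_a\cdot\mathbf 1\{\|D_au\|^2\le C_2\ell\,2^a\}.
\]
Let $E_a$ be the mean of $Z_a$ over the other $n$ samples. The two truncations give $\|Z_a\|\le\sqrt{C_2\ell n}$. By~\eqref{eq:quiet} with $b=a$,
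\[
\|\E Z_aZ_a^\top\|\le C_2\ell\,2^a\,\|Q_{a-1}\Sigma_aQ_{a-1}\|\le C\ell^2 .
\]
The conditional moment bound and $\E[uu^\top]=I$ give
\[
\E Z_a^\top Z_a\preceq D_a\,\E\big[\|y\|^2uu^\top\big]D_a\preceq I .
\]
Fact~\ref{fact:bern} now yields
\begin{equation}\label{eq:fluct}
\|E_a-\E Z_a\|\le C\ell^{3/2}/\sqrt n .
\end{equation}

\paragraph{Step 3: bounding the bias.}
Fix unit vectors $\alpha$ in the range of $Q_{a-1}$ and $\beta$ in the range of $D_a$. Markov's inequality, applied conditionally on $u$, shows that for every $t>0$,
\begin{equation}\label{eq:markov}
\E\big[(\beta^\top u)^2\,\mathbf 1\{\|y\|^2>t\}\big]\le1/t .
\end{equation}
Decompose the discarded part of $y$ as
\[
y-y^{(a)}=y\,\mathbf 1\{\|y\|^2>n\}+\sum_{b=0}^{a-1}y^{(b)}\,\mathbf 1\{\|y\|^2>n2^{-b-1}\}.
\]
Apply Cauchy--Schwarz to each term, using~\eqref{eq:quiet} and~\eqref{eq:markov}. This gives
\[
\big|\E[\alpha^\top(y-y^{(a)})\,u^\top\beta]\big|
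\le\frac1{\sqrt n}+\sum_{b=0}^{a-1}\sqrt{C\ell\,2^{-b}}\,\sqrt{\frac{2^{b+1}}n}
\le\frac{C\ell^{3/2}}{\sqrt n}.
\]

It remains to account for the truncation of $u$. For every unit vector $e$, we have $\Pr[|e^\top u|>t]\le2\exp(-t^2/2)$. A union bound over an orthonormal basis of the range of $D_a$ gives
\[
\Pr\big[\|D_au\|^2>C_2\ell\,2^a\big]\le2d\exp(-C_2\ell/2)\le\frac1{dn}
\]
for large $C_2$. Since $|\beta^\top u|\le\sqrt d$ and $\E\|y\|^2\le1$, Cauchy--Schwarz bounds the contribution of this event by $1/\sqrt n$. Combining both bias bounds with~\eqref{eq:fluct}, we obtain
\begin{equation}\label{eq:block}
\|E_a-Q_{a-1}MD_a\|\le C\ell^{3/2}/\sqrt n .
\end{equation}

\paragraph{Step 4: using symmetry.}
Since $Q_{a-1}=\sum_{b\ge a}D_b$ and $M=M^\top$,
\[
M=\sum_{a,b}D_bMD_a=\sum_{a=0}^J\big(Q_{a-1}MD_a+(Q_aMD_a)^\top\big).
\]
Let $\hat M$ be the symmetric part of $\sum_{a=0}^J\big(E_a+(Q_aE_a)^\top\big)$. We have $Q_aQ_{a-1}=Q_a$, so~\eqref{eq:block} bounds the error in each of the $2(J+1)=O(\ell)$ terms. Taking the symmetric part does not increase the error. Hence $\|\hat M-M\|\le C\ell^{5/2}/\sqrt n$.

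The total failure probability is at most $\zeta$. Each of the $J+1$ levels takes time $\tO(nd^2+d^3)=\tO(nd^2)$.
\end{proof}

\end{document}
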